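# Gradient Descent on Softmax Attention without Assumptions on the Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax attention is trained by gradient descent (GD) on a nonconvex loss. Existing proofs that GD learns a single head mostly rely on a specific data model, such as Gaussian tokens or a few symmetric features. We remove the data model. We consider one head with $N$ token types, an **arbitrary input distribution**, and labels from a teacher head whose logits span a range $B$. The loss has no spurious local minima for all data exactly when the features of the types are affinely independent. With orthonormal features, GD always converges to a global minimum, and its **worst-case running time is $e^{\Theta(NB)}$**. The delay is caused by logits that grow far beyond those of the teacher. It can become infinite when the features have inner products as small as $O(1/N)$. Clipping the logits lowers the time to $\mathrm{poly}(N)\,e^{\Theta(B)}$. When the Bayes loss is known, a log-partition penalty weighted by the current loss removes the dependence on $B$ and learns every head, including hard attention, in polynomial time. Both remedies extend to stochastic gradients with jointly trained values.

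## 1 Introduction

A growing literature proves that GD trains a softmax attention layer to a global optimum. The tasks include patch association [JSL22], in-context regression [HCL24], sparse token selection [WWHL24], linear regression [GSB26] and imitation of a teacher [ZZGC26]. Each of these proofs first fixes an input distribution. The structure of that distribution is then used to follow the training trajectory.

Much less is known when the inputs are not ours to choose. Chen and Li [CL25] give a learning algorithm for attention that is not based on GD. They leave open why GD succeeds, and they ask for the most general assumptions under which even one head can be learned in polynomial time. Bhattamishra et al. [BSHK26] note that guarantees from random examples typically require assumptions on the data, the task or the dynamics. In practice, attention logits can grow until the attention distribution collapses [D+23, Z+23], and some models cap them [G24].

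> **Questions.** Suppose that a softmax head is the optimal predictor for the data. Does GD find it under every input distribution? How long can this take, and does controlling the logits provably help?

**Contributions.** We answer these questions for one head on a finite set of token types.

1. We characterize the features for which the loss has no spurious local minima on any data (Theorem 4.1).
2. For orthonormal features, we prove global convergence of GD on every distribution and determine its worst-case running time up to a constant in the exponent. Both a finite teacher and orthogonality are needed (Theorems 4.2 and 4.3).
3. We prove that two simple modifications of GD remove the exponential dependence on $N$ (Theorems 4.4–4.6).

The table summarizes the rates. Here $T$ bounds the input length and $\kappa$ is the condition number of the Gram matrix of the features.

| Method | Features | Steps sufficient for error $\epsilon$ | Worst-case steps for constant error |
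|---|---|---|---|
| GD | orthonormal | $O(Ne^{NB}/\epsilon)$ | $e^{\Omega(NB)}$ |
| GD | inner products $O(1/N)$ | no guarantee | infinite |
| Clipped GD | linearly independent | $O(\kappa Ne^{6B}/\epsilon)$ | $e^{\Omega(B)}$ |
| Self-penalized GD, known Bayes loss | orthonormal | $O(N\min\{B,N\log(NT/\epsilon)\}/\epsilon)$ | not studied |

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{osc}(\theta)=\max_i\theta_i-\min_i\theta_i$. Logarithms are natural, and constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. A superscript $(t)$ marks the $t$-th iterate, and a superscript $+$ marks a quantity after one step.

## 2 Problem Setup

### 2.1 The attention head

**Definition 2.1 (Head).** There are $N\ge2$ token types. An input $x$ specifies integer counts $n_i(x)\ge0$ with $1\le\sum_in_i(x)\le T$, and values $v_i(x)$ in the unit ball of $\mathbb R^d$. For logits $\theta\in\mathbb R^N$, set
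$$
Z=\sum_in_i(x)e^{\theta_i},\qquad A_i=\frac{n_i(x)e^{\theta_i}}{Z},\qquad f_\theta(x)=\sum_iA_iv_i(x).
$$
The logits are $\theta_i=\langle\phi_i,\omega\rangle$, where $\phi_i$ is a fixed feature and $\omega$ is trained. The Gram matrix of the features is $G$.

If tokens of one type carry different values, $v_i(x)$ is their mean. The values are frozen until Section 4.4.

A head with merged query–key matrix $W$ has logits $q^\top Wk=\langle qk^\top,W\rangle$. Its types are query–key pairs, and its features are the matrices $qk^\top$. Orthonormal embeddings give orthonormal features, and linearly independent embeddings give linearly independent features. Position-only attention and attention pooling with a learned query also fit the definition.

### 2.2 Data and loss

**Assumption 2.2 (Loss).** For every label $y$, the function $\ell(\cdot,y)$ is convex on $\mathbb R^d$ with a 1-Lipschitz gradient. On the unit ball, $|\ell|\le4$ and $\|\nabla\ell\|\le2$.

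This covers the squared loss $\frac12\|f-y\|^2$ with $\|y\|\le1$. It also covers the cross-entropy of $\operatorname{softmax}(f)$, after subtracting $\log d$. Write
$$
\ell_x(f)=\mathbb E[\ell(f,y)\mid x],\qquad L(\theta)=\mathbb E\,\ell_x(f_\theta(x)).
$$

**Assumption 2.3 (Teacher).** There is a teacher $f^\star$ such that $f^\star(x)$ minimizes $\ell_x$ over $\mathbb R^d$ for every $x$. Either $f^\star=f_{\theta^\star}$ with $\operatorname{osc}(\theta^\star)\le B$ (a *teacher of range $B$*), or $f^\star$ is only a pointwise limit of heads (a *hard teacher*).

For the squared loss this says that $\mathbb E[y\mid x]=f^\star(x)$. The law of $x$ is arbitrary. The pointwise excess loss and the excess risk are
$$
\varepsilon(x)=\ell_x(f_\theta(x))-\ell_x(f^\star(x))\ge0,\qquad \mathcal E(\theta)=\mathbb E\,\varepsilon(x).
$$

### 2.3 Training algorithms

All methods start from $\omega=0$ unless stated otherwise.

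**GD** on $\omega$ acts on the logits as $\theta^+=\theta-\eta G\nabla L(\theta)$.

**Clipped GD** follows each step by the Euclidean projection of $\omega$ onto $\{\|\theta\|_\infty\le B\}$. For $G=I$, this clips each logit to $[-B,B]$.

**Self-penalized GD**, defined for $G=I$, differentiates $\ell+\mathsf{sg}(\ell)\log Z$, where $\mathsf{sg}$ stops the gradient. With $f=f_\theta(x)$, its update is
$$
\theta_i^+=\theta_i-\eta\,\mathbb E\Big[A_i\big(\langle\nabla\ell_x(f),v_i-f\rangle+\ell_x(f)\big)\Big].\tag{1}
$$

## 3 Warmup: Two Identities for the Gradient

The derivative of the risk in a logit is weighted by the total attention on that type:
$$
\partial_iL=\mathbb E\big[A_i\langle\nabla\ell_x(f),v_i-f\rangle\big].\tag{2}
$$
This grouping of tokens is used in [HCL24] and, under the name *area attention*, in [HWCL24]. Those papers bound the coordinates of the gradient on specific distributions. We take two weighted sums of the coordinates, and these can be controlled on every distribution.

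**Lemma 3.1.** Let $\theta^\circ$ be any logit vector, with attention $A^\circ$ and output $f^\circ$. Put
$$
\rho_i=e^{\theta_i^\circ-\theta_i},\qquad R(x)=\sum_i\rho_iA_i\in[\min_i\rho_i,\ \max_i\rho_i].
$$
Then $\rho_iA_i=RA_i^\circ$, and
$$
\sum_iA_i(v_i-f)=0,\qquad \sum_i\rho_iA_i(v_i-f)=R\,(f^\circ-f).\tag{3}
$$
If $\theta^\circ$ is a teacher, then
$$
\sum_i\partial_iL=0,\qquad \sum_i\rho_i\,\partial_iL\le-\mathbb E[R\,\varepsilon].\tag{4}
$$

*Proof.* The numbers $\rho_iA_i=n_ie^{\theta_i^\circ}/Z$ are proportional to $A_i^\circ$ and sum to $R$. This gives $\rho_iA_i=RA_i^\circ$, and (3) follows from the definitions of $f$ and $f^\circ$. For (4), substitute (3) into (2) and use convexity, which gives $\langle\nabla\ell_x(f),f^\star-f\rangle\le-\varepsilon(x)$. ∎

Consider gradient flow with $G=I$. The first part of (4) says that $\prod_i\rho_i$ is conserved. The second says that
$$
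V=\sum_i\rho_i
$$
decreases at rate at least $\mathbb E[R\varepsilon]$. A bounded sum and a fixed product keep every $\rho_i$ away from zero, so the risk must converge. However, one ratio can become exponentially small if each of the others grows a little. The corresponding logit is then far above the teacher's. Our lower bound shows that GD can do exactly this.

## 4 Statements of Main Results

### 4.1 Independent features give a benign landscape

**Theorem 4.1 (Landscape).** Suppose the features are distinct.

1. If they are affinely independent, then for every distribution and every teacher of finite range, each stationary point in $\omega$ is a global minimum.
2. Otherwise, there is a distribution on two inputs, labeled without noise by a head with the same features, for which the squared loss has a local minimum with positive value.

### 4.2 GD always converges, but can take exponential time

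**Theorem 4.2 (Global convergence).** Let $G=I$ and $0<\eta\le1/16$, and let the teacher have range $B$. On every distribution, the GD iterates converge to a global minimizer, and
$$
\mathcal E(\theta^{(t)})\le\frac{2Ne^{NB+1}}{\eta t}.
$$
The same holds from any initialization, with $B$ replaced by $\operatorname{osc}(\theta^\star-\theta^{(0)})$.

The exponent $NB$ cannot be improved, even with weight decay. For arbitrary sequences $\eta_t\in(0,1]$ and $\mu_t\in[0,1]$, consider
$$
\theta^{(t+1)}=(1-\mu_t)\theta^{(t)}-\eta_tG\nabla L(\theta^{(t)}),\qquad\theta^{(0)}=0.\tag{5}
$$

**Theorem 4.3 (Plateaus).** There are absolute constants $N_0,B_0,T_0,\epsilon_0>0$ with the following property. Let $N\ge N_0$ and $B_0\le B\le\infty$. There is a distribution on inputs of length at most $T_0$, with scalar values that depend only on the type. Its labels are noiseless and come from a teacher of range $B$, which is hard if $B=\infty$. For the squared loss, the iteration (5) satisfies $\mathcal E(\theta^{(t)})\ge\epsilon_0$ in each of these cases:

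1. $G=I$ and $t\le e^{NB/200}$. In particular, GD never learns the hard teacher.
2. $t$ is arbitrary, and $G$ is a particular matrix with unit diagonal, off-diagonal entries in $[0,24/N]$ and condition number at most 2.
3. $G=I$, the logits are clipped to $[-B,B]$ after each step, and $t\le e^{B/5}$.

Take $B=B_0$ in the second case. The teacher has bounded logits, the features are almost orthonormal, and every stationary point is optimal. GD still fails for all time.

### 4.3 Controlling the logits restores polynomial time

**Theorem 4.4 (Clipping).** Let $G$ be invertible with condition number $\kappa$, and let the teacher have range $B$. On every distribution, clipped GD with $\eta=1/(5\lambda_{\max}(G))$ satisfies
$$
\mathcal E(\theta^{(t)})\le\frac{10\,\kappa Ne^{6B}}{t}.
$$

Thus clipping solves the first two cases of Theorem 4.3 in $O(N/\epsilon)$ steps when $B=B_0$. By the third case, it cannot avoid an exponential dependence on $B$. Self-penalization can.

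**Theorem 4.5 (Self-penalization).** Suppose $\ell_x\ge0$ on $\mathbb R^d$ for every $x$. No teacher is assumed. The update (1) with $\eta=1/128$ satisfies, for every $\theta^\circ\in\mathbb R^N$,
$$
\frac1t\sum_{j<t}L(\theta^{(j)})\le3N\,L(\theta^\circ)+\frac{128\,N\operatorname{osc}(\theta^\circ)}{t}.\tag{6}
$$
It also satisfies the bound
$$
\frac1t\sum_{j<t}L(\theta^{(j)})\le3N\inf_\theta L(\theta)+\frac{131\,N^2\log(4Tt)}{t}.\tag{7}
$$

Suppose there is a teacher and the Bayes loss $\ell_x(f^\star(x))$ is zero. Then $L=\mathcal E$ and $\inf L=0$, so (7) gives convergence at a rate independent of the teacher. This covers noiseless regression and distillation with the KL divergence. It also covers regression with noise of known variance, since the Bayes loss can then be subtracted from $\ell$.

### 4.4 Both remedies allow stochastic gradients and trained values

Now let the teacher have unknown values $v_i^\star$ in the unit ball, one for each type. The student trains its own values, starting from zero. Let $G=I$, $0<\gamma\le1/8$ and $\eta=\gamma^2$. Each step draws a fresh example, computes $u=\nabla\ell(f,y)$, and sets
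$$
\theta_i^+=\theta_i-\eta A_i\big(\langle u,v_i-f\rangle+c\,\ell(f,y)\big),\qquad v_i^+=\Pi(v_i-\gamma A_iu).\tag{8}
$$
Here $\Pi$ projects onto the unit ball. The choice $c=0$ is ordinary stochastic GD, and $c=1$ adds self-penalization. Let $\overline{\mathcal E}_t$ be the expected excess risk of a uniformly random one of the first $t$ iterates.

**Theorem 4.6 (Joint stochastic training).** The following hold on every distribution.

1. If the teacher has range $B\ge1$, $c=0$, and the logits are clipped to $[-B,B]$ after each step, then
$$
\overline{\mathcal E}_t\le\frac{2Ne^{2B}}{\gamma^2t}+34\gamma e^{3B}.
$$
2. If the teacher is arbitrary, $|\ell_x(f^\star(x))|\le\gamma$ for all $x$, and $c=1$, then
$$
\overline{\mathcal E}_t\le\frac{N^2\log(4T/\gamma)}{\gamma^2t}+38N\gamma.
$$

With $\gamma=\epsilon/(76N)$, the second part reaches error $\epsilon$ from $O(N^4\epsilon^{-3}\log(NT/\epsilon))$ examples. It applies to any single-head teacher over a finite vocabulary, whatever its embeddings and positional encoding. For this, give the student one type for each combination of query token, query position, key token and key position.

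**Significance of the results.** With orthonormal features and a finite teacher, global convergence is a property of the architecture and needs no data model. A polynomial rate for plain GD does need one. Clipping or self-penalization can replace that assumption.

## 5 Overview of the Proof Techniques

### 5.1 Potentials for the upper bounds

The exponent in Theorem 4.2 comes from the lower bound $R\ge e^{-NB-1}$. Clipping improves this directly to $R\ge e^{-3B/2}$.

Self-penalization removes the weight $R$ from the measure of progress. The extra term in (1) adds $\mathbb E[R\varepsilon]$ to the second sum in (4), so $V$ still does not increase. It also adds $\mathcal E$ to the first sum, so $\sum_i\log\rho_i$ now grows at the rate of the *unweighted* risk. Since
$$
\sum_i\log\rho_i\le N\log(V/N),\tag{9}
$$
the accumulated risk is bounded. The gap in (9) has the form of Karmarkar's potential [K84].

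For trained values, we multiply $\rho_i$ by $1+\frac\gamma2\|v_i-v_i^\star\|^2$. The value update then supplies the term that replaces $v_i$ by $v_i^\star$ in (3).

### 5.2 A ladder of logits for the lower bound

The hard instance has a large family of base types and two further types, 1 and 2. Each base type is rare, so its logit moves about $N$ times more slowly than those of types 1 and 2.

On the first kind of input, the teacher gives a base token little weight relative to another rare token. GD finds a faster way to reduce the error, which is to raise the logit of type 1 until both rare tokens are ignored. This creates an error on a second kind of input, and GD reduces it by raising type 2 above type 1. Without weight decay and at a constant step size, both gaps grow like $\frac12\log t$.

A third, infrequent kind of input requires equal attention on type 2 and a base token. Its softmax is now saturated, so its gradient is only a small multiple of $1/t$. This is too weak to pull the ladder down. Meanwhile the base logits have moved by $O(N^{-1}\log t)$, and they must move by $\Omega(B)$ before the dynamics change.

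## 6 Related Work

**Training dynamics of attention.** The closest teacher–student result is [ZZGC26]. It treats position-only attention on independent Gaussian tokens, with teachers that attend uniformly to fixed sets of positions. It also trains a value matrix. The results of [GSB26, GBB26] use Gaussian or Gaussian-mixture tokens. Guarantees for more general data use overparameterization [WLCC23] or infinitely many heads [PPP26], or apply a log loss directly to the attention weights, which makes the problem convex [I+24]. Convergence to locally optimal tokens is studied in [TLTO23], and a bias toward concentrated attention in [VRF26]. To our knowledge, Theorems 4.2 and 4.3 are the first matching worst-case bounds for the nonconvex problem with one head and arbitrary inputs.

**Slow optimization of softmax models.** Saturation is known to slow softmax policy gradient [M+20], which can take exponential time on Markov decision processes [LWCC23]. The latter construction duplicates states to slow selected coordinates. Our families of rare types play the same role.

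**Reparameterization and online learning.** Exponential parameterizations correspond to mirror descent with the Burg entropy [AW20]. The last step in the proof of Theorem 4.4 is a standard argument for problems with hidden convexity [FHH24]. Our prediction rule is also that of the *specialists* framework [FSSW97], whose bounds weight each round by the comparator's awake mass. The weight $R$ is analogous. An approximation factor of order $N$, as in (6), appears in [EWLK21] for rankings of sleeping experts. A penalty on the log-partition function with a fixed coefficient is used in practice for output logits [C+23].

## 7 Conclusion

We determined when GD learns one softmax head without assumptions on the input distribution, and how long it takes in the worst case. Logit growth is the obstacle, and two simple ways of controlling it give polynomial dependence on the number of types.

Our positive results need independent features, so they do not cover the exponentially large vocabulary of [CL25]. Self-penalization needs the Bayes loss to be approximately known.

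Theorem 4.6 gives each type its own value. This is automatic when there is one query. With many queries, forcing them to share unknown values makes fitting NP-hard. Given a 3-uniform hypergraph with $m$ edges, create two queries for each edge. Both see the three vertices of the edge as keys, and their labels are $1/2$ and $-1/2$. A proper two-coloring gives an exact fit with values $\pm1$. Conversely, any fit with risk below $1/(16m)$ under the uniform distribution and the squared loss has values of both signs on each edge. Deciding two-colorability is NP-complete [L73].

It remains open whether plain GD converges on every distribution when the values are also trained.

## References

[AW20] E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.

[BSHK26] S. Bhattamishra, K. Shah, M. Hahn, V. Kanade. Provably learning attention with queries. ICML, 2026.

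[C+23] A. Chowdhery et al. PaLM: Scaling language modeling with Pathways. JMLR, 2023.

[CL25] S. Chen, Y. Li. Provably learning a multi-head attention layer. STOC, 2025. arXiv:2402.04084.

[D+23] M. Dehghani et al. Scaling vision transformers to 22 billion parameters. ICML, 2023.

[EWLK21] E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo, D. Kempe. Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds. ALT, 2021.

[FHH24] I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[FSSW97] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[G24] Gemma Team. Gemma 2: Improving open language models at a practical size. arXiv:2408.00118.

[GBB26] S. Gabet, E. Boursier, C. Boyer. Softmax attention on Gaussian mixtures: Linear when it can, selective when it must. arXiv:2610.11798.

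[GSB26] G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514.

[HCL24] Y. Huang, Y. Cheng, Y. Liang. In-context convergence of transformers. ICML, 2024.

[HWCL24] Y. Huang, Z. Wen, Y. Chi, Y. Liang. A theoretical analysis of self-supervised learning for vision transformers. arXiv:2403.02233.

[I+24] M. E. Ildiz, Y. Huang, Y. Li, A. S. Rawat, S. Oymak. From self-attention to Markov models: Unveiling the dynamics of generative transformers. ICML, 2024.

[JSL22] S. Jelassi, M. Sander, Y. Li. Vision transformers provably learn spatial structure. NeurIPS, 2022.

[K84] N. Karmarkar. A new polynomial-time algorithm for linear programming. Combinatorica, 1984.

[L73] L. Lovász. Coverings and colorings of hypergraphs. Southeastern Conference on Combinatorics, Graph Theory and Computing, 1973.

[LWCC23] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.

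[M+20] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, D. Schuurmans. Escaping the gravitational pull of softmax. NeurIPS, 2020.

[N18] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[PPP26] R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[TLTO23] D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898.

[VRF26] A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.

[WLCC23] Y. Wu, F. Liu, G. Chrysos, V. Cevher. On the convergence of encoder-only shallow transformers. NeurIPS, 2023.

[WWHL24] Z. Wang, S. Wei, D. Hsu, J. D. Lee. Transformers provably learn sparse token selection while fully-connected nets cannot. ICML, 2024.

[Z+23] S. Zhai et al. Stabilizing transformer training by preventing attention entropy collapse. ICML, 2023.

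[ZZGC26] C. Zhang, Q. Zhao, Q. Gu, Y. Cao. Transformers trained via gradient descent can provably learn a class of teacher models. ICLR, 2026.

## A Proofs of the Convergence Theorems

### A.1 Preliminaries

We use $e^a\le1+a+a^2$ for $|a|\le1$. We also use that a convex function $h$ on $\mathbb R^d$ with a 1-Lipschitz gradient satisfies
$$
h(b)\ge h(a)+\langle\nabla h(a),b-a\rangle+\tfrac12\|\nabla h(b)-\nabla h(a)\|^2,\qquad \|\nabla h(a)\|^2\le2\big(h(a)-\inf h\big).\tag{10}
$$
The first inequality is in [N18, Theorem 2.1.5]. The second follows by taking a unit gradient step from $a$. Adding a constant to all logits does not change a head, so comparators may be shifted freely.

**Lemma A.1 (Smoothness).** For all $\theta$ and $w$, we have $L(\theta+w)\le L(\theta)+\langle\nabla L(\theta),w\rangle+\frac52\|w\|^2$.

*Proof.* Put $\bar w=\sum_iA_iw_i$. The first two derivatives of $f$ in direction $w$ are
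$$
f'=\sum_iA_i(w_i-\bar w)v_i,\qquad f''=\sum_iA_i(w_i-\bar w)^2(v_i-f).
$$
Their norms are at most $\|w\|$ and $2\|w\|^2$. Hence $f$ moves by at most $\|w\|$ and differs from its linearization by at most $\|w\|^2$. Smoothness of $\ell_x$ and the bound $\|\nabla\ell_x\|\le2$ give a remainder of at most $(\frac12+2)\|w\|^2$. ∎

**Lemma A.2 (Shrinking gaps).** Let $0<\delta\le1$. Every head, and every pointwise limit of heads, is uniformly within $\delta$ of a head with the same values and with $\operatorname{osc}(\theta^\circ)\le(N-1)\log(4T/\delta)$.

*Proof.* Put $\Lambda=\log(4T/\delta)$. Sort the logits and cut them into blocks at every consecutive gap larger than $\Lambda$. Shrink those gaps to $\Lambda$ and keep the other gaps.

Given an input, consider the highest block that occurs in it. The attention conditioned on this block is the same for both heads. Under either head, the attention outside the block is at most $Te^{-\Lambda}$. Both outputs are therefore within $2Te^{-\Lambda}=\delta/2$ of the same point.

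For a limit of heads, apply this construction along the sequence. Shift the resulting vectors to have maximum zero and take a convergent subsequence. ∎

### A.2 Proof of Theorem 4.2

Shift $\theta^\star$ so that $\theta^\star-\theta^{(0)}\in[-B,0]^N$, and take $\theta^\circ=\theta^\star$. Then $V^{(0)}\le N$.

**The sum decreases.** By (2), $|\partial_iL|\le4$. Jensen's inequality, (10) and $A_i^2\le A_i$ give $(\partial_iL)^2\le8\,\mathbb E[A_i\varepsilon]$. Since $\rho_i^+=\rho_ie^{\eta\partial_iL}$, equation (4) yields
$$
V^+\le V-\eta\,\mathbb E[R\varepsilon]+8\eta^2\,\mathbb E[R\varepsilon]\le V-\frac\eta2\,\mathbb E[R\varepsilon].\tag{11}
$$

**The product is conserved.** By (4), $\prod_i\rho_i$ keeps its initial value, which is at least $e^{-NB}$. Any $N-1$ of the ratios have sum at most $N$, so their product is at most $(N/(N-1))^{N-1}\le e$. Hence at all times
$$
e^{-NB-1}\le\rho_i\le N.\tag{12}
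$$
Summing (11) now gives $\sum_{j<t}\mathcal E(\theta^{(j)})\le2Ne^{NB+1}/\eta$. The risk is nonincreasing by Lemma A.1, which proves the rate.

**The iterates converge.** By (12), there is a limit point $\theta^\infty$. It has zero excess risk, so it is a teacher almost surely, and (11) also holds with $\theta^\circ=\theta^\infty$. For this comparator, $\sum_i\log\rho_i=0$ at all times. Moreover, $V$ is nonincreasing and tends to $N$ along a subsequence. Thus $\sum_i(\rho_i-1-\log\rho_i)\to0$, which implies $\theta^{(t)}\to\theta^\infty$. ∎

### A.3 Proof of Theorem 4.4

Center the teacher so that $\|\theta^\star\|_\infty\le B/2$, and put $\Lambda=e^{3B/2}$. At every feasible point, $\rho_i\in[1/\Lambda,\Lambda]$. Define $D_i=\rho_i-1$. By (4),
$$
\langle\nabla L,D\rangle\le-\mathcal E/\Lambda,\qquad\|D\|^2\le N\Lambda^2.
$$
The number $D_i$ has the sign of $\theta_i^\star-\theta_i$, and $|D_i|\le\Lambda|\theta_i^\star-\theta_i|$. So $\theta+sD$ is feasible for $0\le s\le1/\Lambda$. This change of logits is realized by a change of $\omega$ with squared norm $s^2D^\top G^{-1}D$.

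The projected step minimizes $\langle\nabla_\omega L,\omega'-\omega\rangle+\frac52\lambda_{\max}(G)\|\omega'-\omega\|^2$ over feasible $\omega'$. By Lemma A.1, this expression bounds the change in risk from above. Therefore
$$
\mathcal E^+\le\mathcal E-\frac{s\mathcal E}{\Lambda}+\frac52\kappa N\Lambda^2s^2.
$$
Since $\mathcal E\le4$, we may take $s=\mathcal E/(5\kappa N\Lambda^3)$. This gives $\mathcal E^+\le\mathcal E-\mathcal E^2/(10\kappa N\Lambda^4)$. As long as the excess risk is positive, $1/\mathcal E$ therefore grows by at least $1/(10\kappa Ne^{6B})$ per step. ∎

### A.4 Proof of Theorem 4.5

Shift $\theta^\circ$ to have maximum zero. For a fixed input, write $u=\nabla\ell_x(f)$ and $\ell^\circ=\ell_x(f^\circ)$. Let $g_i$ be the integrand in (1).

**First-order term.** Since $\ell_x\ge0$, (10) gives $\|\nabla\ell_x(f^\circ)\|^2\le2\ell^\circ$. Hence $\frac12\|u-\nabla\ell_x(f^\circ)\|^2\ge\frac14\|u\|^2-\ell^\circ$. By (3) and (10),
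$$
\sum_i\rho_ig_i=R\big(\ell_x(f)+\langle u,f^\circ-f\rangle\big)\le R\big(2\ell^\circ-\tfrac14\|u\|^2\big).
$$

**Second-order term.** Convexity gives $0\le\ell_x(f)\le\ell^\circ+2\|u\|$, so $|g_i|\le A_i(4\|u\|+\ell^\circ)\le12$. Using $\ell^\circ\le4$, we obtain
$$
\sum_i\rho_ig_i^2\le R\big(32\|u\|^2+8\ell^\circ\big).
$$

**Combining the bounds.** We have $\rho_i^+=\rho_ie^{\eta\mathbb Eg_i}$ and $(\mathbb Eg_i)^2\le\mathbb Eg_i^2$. For $\eta=1/128$, the terms in $\|u\|^2$ cancel. Since $R\le V$,
$$
V^+\le V+3\eta\,\mathbb E[R\ell^\circ]\le V\big(1+3\eta L(\theta^\circ)\big).
$$
By (3), $\sum_i\log\rho_i$ increases by exactly $\eta L(\theta)$ in each step. Initially it is at least $-N\operatorname{osc}(\theta^\circ)$, and $V^{(0)}\le N$. So (9) gives
$$
-N\operatorname{osc}(\theta^\circ)+\eta\sum_{j<t}L(\theta^{(j)})\le3\eta tN\,L(\theta^\circ),
$$
which is (6).

For (7), apply Lemma A.2 with $\delta=1/t$ to an arbitrary $\theta$. The resulting comparator has $L(\theta^\circ)\le L(\theta)+2/t$. Substitute it into (6), use $6N\le3N^2\log(4Tt)$, and take the infimum over $\theta$. ∎

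### A.5 Proof of Theorem 4.6

Let $f^\circ$ be the head with logits $\theta^\circ$ and the teacher's values. Define
$$
q_i=1+\frac\gamma2\|v_i-v_i^\star\|^2\in[1,1+2\gamma],\qquad U=\sum_i\rho_iq_i.
$$

**Lemma A.3 (One step).** Conditionally on the current parameters, the update (8) satisfies
$$
\mathbb EU^+\le U+\eta\,\mathbb E\Big[R\big(\ell_x(f^\circ)-(1-c)\ell_x(f)+34\gamma\big)\Big].
$$
Moreover, $\sum_i\log\rho_i$ increases by $c\eta\,\ell(f,y)$.

*Proof.* Write the logit update as $\theta_i^+=\theta_i-\eta g_i$. Then $|g_i|\le8A_i$ and $\sum_ig_i=c\,\ell(f,y)$, which proves the second claim.

The exponential inequality and nonexpansiveness of $\Pi$ give $\rho_i^+\le\rho_i(1+a_i)$ and $q_i^+\le q_i+b_i$, where
$$
a_i=\eta g_i+64\eta^2A_i,\qquad b_i=\eta A_i\langle u,v_i^\star-v_i\rangle+2\eta\gamma A_i.
$$
Here $|a_i|\le9\eta A_i$ and $|b_i|\le5\eta A_i$. Expanding,
$$
\begin{aligned}
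(1+a_i)(q_i+b_i)&=q_i+a_i+b_i+a_i(q_i-1)+a_ib_i\\
&\le q_i+\eta A_i\big(\langle u,v_i^\star-f\rangle+c\,\ell(f,y)\big)+\eta\gamma A_i(20+109\gamma).
\end{aligned}
$$
The last factor is at most 34. Multiply by $\rho_i$ and sum, using $\rho_iA_i=RA_i^\circ$:
$$
U^+\le U+\eta R\big(\langle u,f^\circ-f\rangle+c\,\ell(f,y)+34\gamma\big).
$$
Now apply convexity and take expectations. ∎

**Clipping.** Take $\theta^\circ=\theta^\star$ with $\|\theta^\star\|_\infty\le B/2$, and set
$$
\Psi=\sum_i(\rho_iq_i-\log\rho_i)\ge0.
$$
The $i$-th term is convex in $\theta_i$ and is minimized at $\theta_i^\star+\log q_i\in[-B,B]$. So clipping does not increase $\Psi$. Since $e^{-3B/2}\le R\le e^{3B/2}$, Lemma A.3 gives
$$
\mathbb E\Psi^+\le\Psi-\eta e^{-3B/2}\mathcal E+34\eta\gamma e^{3B/2}.
$$
Sum over the steps and use $\Psi^{(0)}\le N(\frac54e^{B/2}+\frac B2)\le2Ne^{B/2}$. This proves part 1.

**Self-penalization.** Take $\theta^\circ$ from Lemma A.2, applied to the teacher with $\delta=\gamma$, and shift it to have maximum zero. Then $\ell_x(f^\circ)\le3\gamma$. Since $R\le U$, Lemma A.3 and Jensen's inequality give $\mathbb E\log U^+\le\log U+37\eta\gamma$.

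The expected increase of $\sum_i\log\rho_i$ in one step is at least $\eta(\mathcal E-\gamma)$. Apply (9), using $V\le U$ and $U^{(0)}\le5N/4$:
$$
\eta t(\overline{\mathcal E}_t-\gamma)\le N(N-1)\log(4T/\gamma)+N\log(5/4)+37N\eta\gamma t.
$$
Since $\log(5/4)\le\log(4T/\gamma)$, part 2 follows. ∎

## B Proofs of the Landscape Theorem and the Lower Bounds

### B.1 Proof of Theorem 4.1

At a stationary point, $\sum_i(\partial_iL)\phi_i=0$. Also $\sum_i\partial_iL=0$ by (4). Affine independence then forces $\nabla L(\theta)=0$. Since $R>0$, the second part of (4) gives $\mathcal E=0$.

Now suppose that the features are affinely dependent. They are distinct, so $N\ge3$. Let $\mathcal A$ be the set of vectors $a(\omega)=\operatorname{softmax}((\langle\phi_i,\omega\rangle)_i)$. In the open simplex, $\mathcal A$ is the common zero set of the analytic functions
$$
h_c(a)=\sum_ic_i\log a_i,\qquad\text{where }\sum_ic_i=0\text{ and }\sum_ic_i\phi_i=0.
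$$
Some such $c$ is nonzero, so $\mathcal A$ has empty interior in the simplex. On the other hand, the functions $e^{\langle\phi_i,\omega\rangle}$ are linearly independent, so $\mathcal A$ spans $\mathbb R^N$. Hence $\mathcal A$ is not convex.

Choose $a^\star=a(\omega^\star)$ and $a'=a(\omega')$ such that the segment between them is not contained in $\mathcal A$. Some $h_c$ is not identically zero on this segment. By analyticity, $a'$ is an isolated point of the intersection of $\mathcal A$ with the line through $a^\star$ and $a'$.

Let $P$ be the orthogonal projection whose kernel is spanned by $a^\star-a'$. Give type $i$ the value $Pe_i$, where $e_i$ is the $i$-th basis vector, and use $\omega^\star$ as the teacher. The first input contains every type once. Its loss $L_1=\frac12\|P(a(\omega)-a^\star)\|^2$ vanishes exactly when $a(\omega)$ lies on that line.

At least two pairs $\{i,j\}$ satisfy $a'_i/a'_j\ne a_i^\star/a_j^\star$, and at most one pair satisfies $Pe_i=Pe_j$. Let the second input be a pair with different ratios and different values. Its loss $L_2$ is positive at $\omega'$.

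Both losses depend only on the projection of $\omega$ onto the span of the differences $\phi_i-\phi_j$. We work on this subspace, where $a(\cdot)$ is injective. There is a closed ball around $\omega'$ on which $L_2>0$ and on whose boundary $L_1>0$. For small $p>0$, the risk $(1-p)L_1+pL_2$ is smaller at the center than anywhere on the boundary. It therefore has an interior local minimum, and its value there is positive. ∎

### B.2 The instance for Theorem 4.3

Let $K\ge400$ be a sufficiently large absolute integer, and put $M=\lfloor(N-2)/3\rfloor$. Choose $N_0$ so that $M\ge\max\{K,N/4\}$, and take $B_0=\max\{20,2\log K\}$. The constants in $O(\cdot)$ below do not depend on $K$, $N$, $B$ or $t$.

We use the following types. Any remaining types never occur.

| Types | Number | Value | Teacher logit |
|---|---|---|---|
| base | $M$ | $v_0=1$ | $-B$ |
| type 1 | 1 | $v_1=1/2$ | $-B$ |
| type 2 | 1 | $v_2=0$ | $-B$ |
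| anchors of family $k\in\{1,2\}$ | $M$ for each $k$ | $v_k-e^{-B}/2$ | $0$ |

Put $p=1/(5+K^{-3})$. There are three kinds of input. Base tokens and anchors are drawn uniformly and independently from their families.

1. With probability $3p$: $K$ copies of type 1, one base token, and one anchor of family 1. The label is $v_1$.
2. With probability $2p$: $K$ copies of type 2, one token of type 1, and one anchor of family 2. The label is $v_2$.
3. With probability $p/K^3$: one base token and one token of type 2. The label is $1/2$.

In an input of kind $k\in\{1,2\}$, we call the token with value $v_{k-1}$ the *lower token*. Under the teacher, its weighted deviation from $v_k$ is $e^{-B}/2$, and the anchor's is $-e^{-B}/2$. These cancel. In an input of kind 3, the teacher weights the two tokens equally. So the teacher produces all three labels. For $B=\infty$, set $e^{-B}=0$ in the values and let the teacher logits of the non-anchors tend to $-\infty$ together.

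Let $G$ have unit diagonal, entry $\zeta$ between type 2 and each base type, and zeros elsewhere. Cases 1 and 3 use $\zeta=0$. Case 2 uses $\zeta=6/M\le24/N$. Its extreme eigenvalues are then $1\pm6/\sqrt M$, so it is a Gram matrix with condition number at most 2.

### B.3 Induction hypothesis

By symmetry, all base types share a logit $\theta_0$ throughout training, and the anchors of family $k$ share a logit $\psi_k$. Put $\Delta_t=\eta_tp/(4K^2)$ and define a clock by
$$
\tau_0=1,\qquad\log\tau_{t+1}=(1-\mu_t)\log\tau_t+\frac{2\Delta_t}{\tau_t}.\tag{13}
$$
Then $1\le\tau_{t+1}\le\tau_t+4\Delta_t$, so $\tau_t\le1+t$. We drop the time index. For $k=1,2$, let
$$
r_k=e^{\theta_{k-1}-\theta_k},\qquad s_k=\tau r_k^2.
$$

**Induction Hypothesis B.1.**

- (a) $s_1,s_2\in[1/2,3/2]$.
- (b) $|\theta_0|,|\psi_1|,|\psi_2|\le(10/M)\log\tau$.
- (c) $\psi_1-\theta_0\le B/2$.

We prove this for the unclipped iteration, for $t\le e^{NB/200}$ when $\zeta=0$ and for all $t$ when $\zeta=6/M$. It holds at $t=0$.

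### B.4 Bounding the gradient

**Lemma B.2.** Under Induction Hypothesis B.1, the entries of $-\eta\nabla L$, summed within each family, equal $\Delta/\tau$ times the following quantities.

| base | type 1 | type 2 | each anchor family |
|---|---|---|---|
| $-3s_1+O(1/K)$ | $3s_1-2s_2+O(1/K)$ | $2s_2+O(1/K)$ | $O(1/K)$ |

*Proof.* Part (a) gives $r_k\le2$. Part (b) gives $e^{\psi_k-\theta_0}\le\sqrt\tau$. Hence $e^{\psi_k-\theta_1}\le\sqrt{s_1}\le2$ and $e^{\psi_2-\theta_2}\le4$. Together with (c), this yields
$$
e^{-B}e^{\psi_k-\theta_{k-1}}\le\max\{e^{-B/2},2e^{-B}\}\le1/K.\tag{14}
$$

On an input of kind $k\in\{1,2\}$, it follows that $Z=Ke^{\theta_k}(1+O(1/K))$. The attention on type $k$, on the lower token and on the anchor satisfies
$$
A_k=1-O(1/K),\qquad A_{\rm low}=\frac{r_k}K\big(1+O(1/K)\big),\qquad A_{\rm anc}=O(1/K).
$$
By (14), $e^{-B}A_{\rm anc}\le A_{\rm low}/K$. The residual is therefore
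$$
\xi=f-v_k=\tfrac12\big(A_{\rm low}-e^{-B}A_{\rm anc}\big)=\frac{r_k}{2K}\big(1+O(1/K)\big).
$$
By (2), the derivatives of $\xi^2/2$ in the three logits are
$$
\begin{aligned}
\text{type }k:&\quad-A_k\xi^2=-\xi^2\big(1+O(1/K)\big),\\
\text{lower token}:&\quad A_{\rm low}\,\xi\,(\tfrac12-\xi)=\xi^2\big(1+O(1/K)\big),\\
\text{anchor}:&\quad-A_{\rm anc}\,\xi\,(\tfrac12e^{-B}+\xi)=O(\xi^2/K).
\end{aligned}
$$
Moreover, $\eta p\xi^2=(\Delta/\tau)s_k(1+O(1/K))$. Weighting the two kinds by their probabilities $3p$ and $2p$ gives the main terms.

On an input of kind 3, the output is the attention $A$ on the base token, and
$$
A\le e^{\theta_0-\theta_2}=r_1r_2\le\frac3{2\tau}.\tag{15}
$$
Both derivatives have absolute value $|A-\frac12|A(1-A)\le1/\tau$. After multiplication by $\eta p/K^3$, they contribute $O(1/K)\cdot\Delta/\tau$. ∎

### B.5 Proof of the induction hypothesis

Assume that the hypothesis holds at the current step. We take $K$ large enough that each $O(1/K)$ term in Lemma B.2 and below has absolute value at most $0.01$.

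Under (5), each logit is multiplied by $1-\mu$ and then receives an increment. A single member of a family has a $1/M$ share of that family's gradient. In units of $\Delta/\tau$, the increments are therefore
$$
\begin{aligned}
\theta_0:&\quad\frac{-3s_1+O(1/K)}M+\zeta\big(2s_2+O(1/K)\big),&\qquad\psi_k:&\quad\frac{O(1/K)}M,\\
\theta_1:&\quad3s_1-2s_2+O(1/K),&\theta_2:&\quad2s_2+O(1/K).
\end{aligned}\tag{16}
$$
For $\theta_2$, we used $\zeta\le6/K$.

**Part (b).** The expressions for $\theta_0$ and $\psi_k$ in (16) have absolute value at most $20/M$. By (13), $\log\tau$ is multiplied by the same factor $1-\mu$ and receives the increment 2 in these units. So (b) is preserved.

**Part (c).** If $\zeta=0$, then in the stated time range $\log\tau\le\log(1+t)\le NB/160\le MB/40$. So (c) follows from (b). If $\zeta=6/M$, the expression for $\theta_0$ in (16) is at least $(-4.51+6\cdot0.99)/M$. This exceeds the expression for $\psi_1$. Hence $\psi_1^+-\theta_0^+\le(1-\mu)(\psi_1-\theta_0)\le B/2$.

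**Part (a).** Since $\log s_k=\log\tau+2(\theta_{k-1}-\theta_k)$, equations (13) and (16) give
$$
\log s_k^+=(1-\mu)\log s_k+\frac{2\Delta}\tau\big(F_k+O(1/K)\big),\tag{17}
$$
where
$$
F_1=1-3s_1+2s_2,\qquad F_2=1+3s_1-4s_2.
$$
On the square $[1/2,3/2]^2$, we have $F_k\le-0.3$ when $s_k\ge1.45$, and $F_k\ge0.3$ when $s_k\le0.55$. The last term in (17) is $O(1/K^2)$, so its absolute value is at most $0.01$.

If $s_k\ge1.45$, that term is negative, so $s_k^+\le s_k$. Otherwise, $\log s_k^+\le\log1.45+0.01<\log1.5$. Similarly, if $s_k\le0.55$, then $s_k^+\ge s_k$. Otherwise, $\log s_k^+\ge\log0.55-0.01>\log0.5$. Thus (a) is preserved. ∎

### B.6 Proof of Theorem 4.3

Suppose that Induction Hypothesis B.1 holds. If $\tau\le9$, then $r_1^2\ge1/18$, and the residual on inputs of kind 1 is at least $r_1/(3K)$. This gives $\mathcal E\ge p/(108K^2)$. If $\tau>9$, then by (15) the output on inputs of kind 3 is at most $1/6$, while their label is $1/2$. This gives $\mathcal E\ge p/(18K^3)$. Cases 1 and 2 follow, with $\epsilon_0=p/(108K^3)$ and $T_0=K+2$.

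Finally, parts (a) and (b) bound the absolute value of every logit by $2\log\tau+1$. For $t\le e^{B/5}$, this is less than $B$. Clipping is inactive during that period, so the clipped and unclipped iterates coincide. This proves case 3. ∎
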